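# The Computational Threshold of Online Nonstochastic Control with Convex Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online control under general convex safety constraints is known to admit $\tilde{\mathcal O}(\sqrt T)$ regret if computation is free. We determine exactly what survives in polynomial time. Suppose a known baseline policy stays safe when the disturbances are multiplied by $\beta>1$. The goal is to gain, safely, a fraction $\lambda$ of the improvement offered by the best linear policy that stays safe when they are multiplied by $\alpha\ge1$. For constraints given by a separation oracle, we prove that this is possible in polynomial time if and only if
$$\frac\lambda\alpha+\frac1\beta\le1 .$$
In this range, a deterministic algorithm attains $\tilde{\mathcal O}(\sqrt T)$ regret and never violates a constraint. Beyond it, the problem needs exponentially many oracle calls, and it is NP-hard even for explicitly described constraints. Near the threshold we also determine the exponent up to a constant factor.

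## I. Introduction

Online nonstochastic control seeks a controller that performs almost as well as the best policy in hindsight, whatever the costs and disturbances [2]. Li, Das and Li [3] showed how to do this while enforcing affine constraints at every step. Jiang, Hutchinson and Alizadeh [1] extended the guarantee to arbitrary convex constraints with their algorithm OGD-BZC, whose regret does not depend on the number of constraints.

In terms of regret, the step from affine to convex constraints therefore costs nothing. However, OGD-BZC projects onto the set of robustly safe policies, and [1] leaves the cost of this projection as an open direction. This raises a basic question: how well can an *efficient* safe controller perform?

We answer it. Let $\alpha,\beta,\lambda$ be as in the abstract, let $d$ be the total dimension of the state and input, and put
$$\nu_*:=\frac\beta\alpha-\frac{\beta-1}{\lambda}=\frac\beta\lambda\Big(\frac\lambda\alpha+\frac1\beta-1\Big).\tag{1}$$
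The problem is solvable in polynomial time exactly when $\nu_*\le0$. For $0<\nu_*\le\frac12$, its complexity is $\exp(\Theta(d\nu_*^2))$ up to polynomial factors. Three cases are of particular interest.

- **The guarantee of [1]** ($\alpha=\lambda=1$) is intractable for every algorithm. It is NP-hard already for one convex quadratic state constraint.
- **Against all safe linear policies** ($\alpha=1$), the best efficiently attainable fraction of the improvement is exactly $1-1/\beta$, the relative safety margin of the baseline.
- **Ordinary regret** ($\lambda=1$) of order $\tilde{\mathcal O}(\sqrt T)$ is efficiently attainable exactly when $1/\alpha+1/\beta\le1$.

The threshold does not depend on the dimension, although efficient *verification* of a policy must lose a factor of order $\sqrt{d/\log d}$. Our algorithm, Online Gradient Descent with Disturbance Splitting (OGD-DS), avoids this loss by never certifying that its current policy is safe. We prove that this is necessary: algorithms that keep their iterates in the safe policy set need exponential time for all fixed $\alpha,\beta,\lambda$.

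**Related Work:** Our results touch four lines of research.

*Online Control with Constraints:* The algorithm of [3] is efficient because its affine constraints are listed explicitly. The closest work, [1], gives no running time. Other approaches allow vanishing violations [4] or study dynamic regret [5], [6]. For unconstrained inputs, [7] characterizes the optimal regret against general policy classes.

*Complexity of Verification:* Checking a linear policy means checking that a zonotope lies in a convex set. With polynomially many oracle calls, the best approximation factor for this problem is $\Theta(\sqrt{d/\log d})$. The lower bound is due to Khot and Naor [8]. The upper bound is due to Eisenbrand, Rothvoss, Russo and Skorupinski [9], who use adaptive Gaussian sampling. Our Lemma 1 is an adaptive sampling bound of the same kind. We prove it because we need it at all accuracies, and claim no novelty in the regime of [9]. Related hardness results concern norm maximization over polytopes [10] and verification of control invariance [11].

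*Learning with Separation Oracles:* Daskalakis et al. [12] compete with an intractable set of linear maps by either using a candidate map or separating it from that set. We follow this principle. In control, a decision must in addition remain safe under disturbances that have not yet arrived, and this creates the threshold. Our correction steps are the infeasible projections of Garber and Kretzu [13].

*Safety Filters:* Testing an input by simulating a backup plan is the idea behind predictive safety filters [14]. Dividing a disturbance among several linear responses appears in system level synthesis [15]. We combine the two so that the regret caused by interventions is repaid by progress in learning.

**Paper Overview:** Section II states the problem and Section III collects tools. Section IV develops OGD-DS. Section V gives the upper and lower bounds, and Section VI concludes. The Appendix contains the remaining proofs.

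### A. Basic Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $a_+=\max\{a,0\}$. Disturbances with negative time index are zero. For convex $\mathcal Z$ and $a,b\ge0$, we often use $a\mathcal Z+b\mathcal Z=(a+b)\mathcal Z$. The symbol $\mathrm{poly}$ denotes a polynomial in $\log T$ and the parameters $d,\kappa,\kappa_B,\gamma^{-1},\bar w,\epsilon_*^{-1},G$ defined below.

## II. Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\in\mathcal W:=[-\bar w,\bar w]^n,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $A,B,\bar w$ are known. Put $z_t=(x_t,u_t)$, $d=n+m$ and $\kappa_B=\max\{1,\|B\|_2\}$.

**Online Nonstochastic Control.** For $t=0,\dots,T$, the controller sees $x_t$, chooses $u_t$, and then learns the cost function $c_t$. Its total cost is $J_T=\sum_{t=0}^Tc_t(z_t)$.

**Safety Constraints.** We require $z_t\in\mathcal Z:=\mathcal X\times\mathcal U$ for all $t\le T$, where $\mathcal X$ and $\mathcal U$ are closed and convex. Given a point $z$, a *separation oracle* either confirms that $z\in\mathcal Z$ or returns $\theta$ with
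$$\langle\theta,z\rangle=1\ge\sup_{z'\in\mathcal Z}\langle\theta,z'\rangle.$$
Running time counts oracle calls, cost subgradients, and real arithmetic operations including square roots.

**Definition 1** (Strong Stability). The policy $u_t=-Kx_t$ is $(\kappa,\gamma)$-strongly stable if $A-BK=QLQ^{-1}$ with $\|L\|_2\le1-\gamma$ and $\|K\|_2,\|Q\|_2,\|Q^{-1}\|_2\le\kappa$. Here $\kappa\ge1$ and $0<\gamma<1$.

**Definition 2** (Safety Level). A linear policy is *$\alpha$-safe* if its trajectory stays in $\mathcal Z$ up to time $T$ for all disturbances in $\alpha\mathcal W$. Equivalently, it stays in $\mathcal Z/\alpha$ for all disturbances in $\mathcal W$. Let $\mathcal K_\alpha$ be the set of $\alpha$-safe, $(\kappa,\gamma)$-strongly stable gains.

**Assumption 1** (Costs). Each $c_t$ is convex and $G$-Lipschitz.

**Assumption 2** (Baseline). We are given $\beta>1$, a gain $K_0\in\mathcal K_\beta$, and $\epsilon_*>0$ such that $\mathcal Z$ contains the ball of radius $\epsilon_*$ about the origin.

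The strictly safe policy assumed in [1] satisfies Assumption 2 for some $\beta>1$. Unlike [1], we take this policy to be known. Theorem 4 shows that efficient control is impossible otherwise.

**Performance Metric.** For $\alpha\ge1$ and $0<\lambda\le1$, define
$$\mathrm{Reg}_T:=J_T-(1-\lambda)J_T(K_0)-\lambda\inf_{K\in\mathcal K_\alpha}J_T(K),$$
where all policies face the same costs and disturbances. The case $\alpha=\lambda=1$ is the regret of [1]. It has $\nu_*=1$, and every other case has $\nu_*<1$.

**Definition 3.** An algorithm is *safe* if, on every instance and every fixed sequence of costs and disturbances, it violates the constraints with probability at most $1/T$. It *solves* $(\alpha,\beta,\lambda)$ if it is safe and $\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}\cdot T^{1-c}$ for a constant $c>0$. It is *efficient* if its running time is $\mathrm{poly}\cdot T^{\mathcal O(1)}$.

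Safety is required even when $\mathcal K_\alpha$ is empty, which can happen only if $\alpha>\beta$.

## III. Preliminaries

A *disturbance-action controller* (DAC) [2] with parameter $M=(M^{[1]},\dots,M^{[H]})$ plays $u_t=-K_0x_t+\sum_{i=1}^HM^{[i]}w_{t-i}$. Its trajectory is
$$z_t^M=\sum_{k\ge1}\Psi_k(M)w_{t-k},\qquad\Psi_k(M)=\Psi_k(0)+\Delta_k(M),$$
where $\Delta_k$ is linear. The parameter $M=0$ is the baseline. Define
$$D=2\kappa^3\sqrt{m/\gamma},\qquad\Lambda=\frac{3\sqrt n\,\bar w\kappa^3\kappa_B}{\gamma}\Big(H+\frac1\gamma\Big)^2,\qquad e_H=\frac{4\sqrt n\,\bar w\kappa^5}{\gamma}(1-\gamma)^H .$$
Let $\Pi$ be the projection onto the ball $\mathcal M=\{\|M\|\le D\}$.

**Proposition 1** (Standard DAC Estimates [1], [2]).

(a) There are numbers $a_k\ge0$ with $\sum_kka_k\le\Lambda$ such that $\|\Psi_k(0)w\|\le a_k$ and $\|\Delta_k(M)w\|\le a_k\|M\|$ for all $M$ and all $w\in\mathcal W$.

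(b) For every $(\kappa,\gamma)$-strongly stable $K$, there is $M(K)\in\mathcal M$ with $\|z_t^K-z_t^{M(K)}\|\le e_H$ for all $t$ and all disturbances in $\mathcal W$.

Reachable sets of DACs are *zonotopes*, that is, sets $\mathcal V=\{\sum_{i=1}^N\sigma_iv_i:\sigma\in[-1,1]^N\}\subset\mathbb R^d$. The support function of $\mathcal V$ is $h(\theta)=\sum_i|\langle\theta,v_i\rangle|$.

**Lemma 1** (Test Points). Let $0\le\nu<1$ and $0<\zeta\le\frac12$. One can list points of $\mathcal V$, with their coefficients $\sigma$, so that for each fixed $\theta$, with probability at least $1-\zeta$, some listed point $\xi$ has $\langle\theta,\xi\rangle\ge\nu h(\theta)$.

(a) If $\nu\le\frac1{2d}$, the procedure is deterministic, never fails, and takes time polynomial in $d$ and $N$.

(b) Otherwise it takes time $\exp\big(512\,d\nu^2/(1-\nu)^4\big)\log(1/\zeta)$ times a polynomial in $d$, $N$ and $(1-\nu)^{-1}$.

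## IV. The OGD-DS Algorithm

The future effect of *past* disturbances is a known trajectory, which the oracle can check point by point. The effect of *future* disturbances is hard to check, but it is covered by Assumption 2 as long as the baseline handles them. OGD-DS therefore hands a disturbance to the learned policy mainly after seeing it.

Assume $\nu_*<1$. Fix $\nu\in[0,1)$ with $\nu>\nu_*$, and set
$$\delta=\frac{\nu-\nu_*}{4\beta},\qquad r=\frac1\alpha+2\delta .$$
Let $H$ be the least positive integer with $e_H\le\min\{\delta\epsilon_*,1/T\}$, and set
$$\rho=\min\Big\{1,\frac{\delta\epsilon_*}\Lambda\Big\},\quad\tau=\min\Big\{T,\Big\lceil\frac{2D}\rho\Big\rceil\Big\},\quad\eta=\min\Big\{\frac D{G\Lambda\sqrt T},\frac{\rho^2}{10G\Lambda D\tau}\Big\}.$$

**Splitting the Disturbance:** At time $t$, having observed $w_{t-1}$, the algorithm chooses a share $\mu_t\in\{\nu,1\}$ and a parameter $\bar M_t\in\mathcal M$. It sets $\tilde w_{t-1}=\mu_tw_{t-1}$ and plays
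$$u_t=-K_0x_t+\lambda\sum_{i=1}^H\bar M_{t-i+1}^{[i]}\tilde w_{t-i}.\tag2$$
Each disturbance thus keeps the parameter chosen on its arrival. By linearity,
$$z_t=\sum_{k=1}^t\Psi_k(0)\big(w_{t-k}-\lambda\tilde w_{t-k}\big)+\lambda\sum_{k=1}^t\Psi_k(\bar M_{t-k+1})\tilde w_{t-k}.\tag3$$

**Constructing the Safety Tests:** For a candidate $M$ at time $t$ and a look-ahead $j\in\{0,\dots,\tau\}$, let
$$p_{t,j}(M)=\sum_{k=j+1}^\tau\Psi_k(M)\tilde w_{t+j-k},\qquad\mathcal V_j(M)=\sum_{k=1}^j\Psi_k(M)\mathcal W,$$
where $\tilde w_{t-1}$ is provisionally set to $w_{t-1}$. *Test $j$* applies Lemma 1 to $\mathcal V_j(M)$ and passes if $p_{t,j}(M)+\xi\in r\mathcal Z$ for every listed $\xi$. A pass is called *sound* if
$$p_{t,j}(M)+\nu\mathcal V_j(M)\subseteq r\mathcal Z.\tag4$$

For $\omega\in\mathcal W^\tau$, write $S(M,\omega)=\sum_{k=1}^\tau\Psi_k(M)\omega_k$. A failed test yields an $\omega$ with $S(M,\omega)/r\notin\mathcal Z$, together with the oracle's answer $\theta$. We then make a *cut*:
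$$M\leftarrow\Pi(M-\rho g),\qquad g=\frac{\epsilon_*}\Lambda\nabla_M\langle\theta,S(M,\omega)\rangle.\tag5$$

**Constructing the Approximate Cost Function:** We use
$$f_t(M)=c_t\big((1-\lambda)z_t^{K_0}+\lambda z_t^M\big).$$
This function is convex, and it is $G\Lambda$-Lipschitz by Proposition 1.

> **Algorithm 1: OGD-DS.** For $t=0,1,\dots,T$:
>
> 1. Set $M=0$ if $t=0$. Otherwise set $M=\Pi\big(M_{t-1}-\eta\nabla f_{t-1}(M_{t-1})\big)$.
> 2. Run tests $0,\dots,\tau$. If one fails, apply (5) and repeat this line. When all pass, set $M_t=M$.
> 3. If $t=0$ or $\|M_t-\bar M_{t-1}\|\le\rho/\tau$, take a *full step*: set $\bar M_t=M_t$ and $\mu_t=1$.
> 4. Otherwise take a *reduced step*: obtain $\bar M_t$ by moving a distance $\rho/\tau$ from $\bar M_{t-1}$ toward $M_t$, and set $\mu_t=\nu$.
> 5. Apply (2), then observe $c_t$ and $w_t$.

If line 2 makes more than $4D^2/\rho^2$ cuts at a single time $t$, then $\mathcal K_\alpha$ is empty by Lemma 2 below, and the algorithm stops learning. If $t=0$, it plays $K_0$ throughout. If $t>0$, it uses $\bar M_s=\bar M_{t-1}$ and $\mu_s=\nu$ for all $s\ge t$, and these steps count as reduced.

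Hence at most $N_{\rm test}=(T+1)(\tau+1)(4D^2/\rho^2+2)$ tests are run. Each uses fresh randomness and $\zeta=1/(TN_{\rm test})$.

## V. Theoretical Results

### A. Safety Result

**Theorem 1** (Safety). With probability at least $1-1/T$, OGD-DS satisfies $z_t\in\mathcal Z$ for all $t\le T$, even against adaptively chosen disturbances. If $\nu\le\frac1{2d}$, it is deterministic and never violates the constraints.

### B. Regret Analysis

**Theorem 2** (Regret and Running Time). On every run, OGD-DS satisfies
$$\mathrm{Reg}_T\le4G\Lambda D\sqrt T+60\,G\Lambda D^4\rho^{-3}+2G .$$
For fixed $\alpha,\beta,\lambda$, the following choices make the regret $\mathrm{poly}\cdot\sqrt T$.

(a) If $\nu_*\le0$, take $\nu=\frac1{2d}$. Each step then takes deterministic time $\mathrm{poly}$.

(b) If $0<\nu_*<1$, take $\nu=\nu_*+\frac{1-\nu_*}{2d}$. Each step then takes time $\mathrm{poly}\cdot\exp\big(\mathcal O(d\nu_*^2/(1-\nu_*)^4)\big)$.

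When $\nu_*<0$, one may also take $\nu=0$ and test only the point $\xi=0$. The algorithm then never uses the shape of $\mathcal W$. Both theorems hold in that case for any convex disturbance set that contains the origin and lies in $[-\bar w,\bar w]^n$, even an unknown one.

### C. Lower Bounds

The next theorem applies to all controllers, including nonlinear and randomized ones. It uses a scalar input and a fixed, known, differentiable cost.

**Theorem 3** (Hardness). Suppose $\nu_*>0$.

(a) There is $C=\mathcal O\big(\beta/(\lambda^2\nu_*)\big)$ such that the following holds for all $n\ge2$ and $T\ge C$. Any safe algorithm with $\mathbb E\,\mathrm{Reg}_T\le T/4$ makes, in the worst case, at least
$$C^{-1}\exp\big((n-1)\nu_*^2/8\big)$$
oracle calls. This holds already on instances with $m=G=\bar w=\epsilon_*=\kappa_B=1$, $\gamma=\frac12$ and $\kappa\le C$.

(b) Let $\alpha,\beta,\lambda$ be rational. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time randomized Turing algorithm solves $(\alpha,\beta,\lambda)$. This holds even if $\mathcal U$ is an interval and $\mathcal X$ is given by linear inequalities with auxiliary variables. For $\alpha=\lambda=1$, it also holds if $\mathcal X$ is given by one convex quadratic inequality.

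**Corollary 1** (The Threshold). In the oracle model, an efficient algorithm solves $(\alpha,\beta,\lambda)$ if and only if $\lambda/\alpha+1/\beta\le1$. For $0<\nu_*\le\frac12$, the optimal running time is $\exp(\Theta(d\nu_*^2))$ up to factors $\mathrm{poly}\cdot T^{\mathcal O(1)}$.

*Proof.* Theorems 1 and 2 give the upper bounds. For the lower bounds, apply Theorem 3(a) with $T$ a polynomial in $n$ large enough that $\mathrm{poly}\cdot T^{1-c}\le T/4$. ∎

Our approach departs from [1] in two ways, and both are forced. Call an algorithm *certifying* if it plays $u_t=-K_0x_t+\sum_iM_t^{[i]}w_{t-i}$, computes $M_t$ without using $w_{t-1}$, and ensures for each $t$ that the fixed DAC $M_t$ is $1$-safe with probability at least $1-1/T$. OGD-BZC run with the gain $K_0$ is certifying.

**Theorem 4** (Necessity). Fix any $\alpha\ge1$, $\beta>1$ and $0<\lambda\le1$.

(a) For $T\ge8/\lambda$, a certifying algorithm with $\mathbb E\,\mathrm{Reg}_T\le\lambda T/2$ needs $e^{\Omega(n)}$ oracle calls.

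(b) Suppose the algorithm is promised that $\mathcal K_\beta\ne\emptyset$ but is not given a member. For $T\ge32\beta+2$, merely being safe needs $e^{\Omega(n)}$ oracle calls.

In both parts, the instance parameters other than the dimensions are constants.

### D. Proof of Theorem 2

The proof shows that cuts pay for all reduced steps. Fix $K\in\mathcal K_\alpha$ and let $M^*=M(K)$. If there is no such $K$, the regret bound is vacuous.

**Lemma 2** (Progress of a Cut). Each cut moves $M$ by at most $\rho$ and decreases $\|M-M^*\|^2$ by at least $\rho^2$.

*Proof.* Since $\mathcal Z$ contains the ball of radius $\epsilon_*$, we have $\|\theta\|\le1/\epsilon_*$. Proposition 1(a) then gives $\|g\|\le1$.

The point $S(M^*,\omega)$ equals $z_\tau^{M^*}$ for an admissible disturbance sequence, and $\tau\le T$. It is therefore within $e_H\le\delta\epsilon_*$ of $\mathcal Z/\alpha$, which gives
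$$\langle\theta,S(M^*,\omega)\rangle\le1/\alpha+\delta=r-\delta .$$
On the other hand, $\langle\theta,S(M,\omega)\rangle=r$. As $S$ is affine in $M$, we obtain $\langle g,M-M^*\rangle\ge\delta\epsilon_*/\Lambda\ge\rho$. Thus
$$\|\Pi(M-\rho g)-M^*\|^2\le\|M-M^*\|^2-2\rho^2+\rho^2.\qquad∎$$

In particular, at most $4D^2/\rho^2$ cuts occur at any one time, and learning never stops. Let $C_t$ be the number of cuts at time $t$, and let $N_{\rm cut}=\sum_{t=1}^TC_t$.

**Lemma 3** (Number of Reduced Steps). There are at most $2\tau N_{\rm cut}$ reduced steps.

*Proof.* Let $b_t=\|M_t-\bar M_t\|$, so that $b_0=0$. By the choice of $\eta$,
$$\|M_t-M_{t-1}\|\le\eta G\Lambda+\rho C_t\le\frac\rho{2\tau}+\rho C_t.\tag6$$
A full step gives $b_t=0$. A reduced step gives
$$b_t=\|M_t-\bar M_{t-1}\|-\frac\rho\tau\le b_{t-1}+\rho C_t-\frac\rho{2\tau}.$$
Summing over $t$ and using $b_T\ge0$ proves the claim. ∎

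We now bound the regret. Adding the decrease from Lemma 2 to the usual telescoping analysis of gradient descent gives
$$\sum_{t=0}^T\big(f_t(M_t)-f_t(M^*)\big)\le\frac{4D^2-\rho^2N_{\rm cut}}{2\eta}+\eta G^2\Lambda^2T.\tag7$$
Convexity of the costs and $e_H\le1/T$ give
$$\sum_{t=0}^Tf_t(M^*)\le(1-\lambda)J_T(K_0)+\lambda J_T(K)+2G.\tag8$$

It remains to compare $c_t(z_t)$ with $f_t(M_t)$. Write $s=t-k+1$. By (3), the two points at which $c_t$ is evaluated differ by $\lambda\sum_{k=1}^t\Delta_k(\mu_s\bar M_s-M_t)w_{t-k}$. Hence
$$c_t(z_t)-f_t(M_t)\le G\sum_{k=1}^ta_k\big(\|\mu_s\bar M_s-M_s\|+\|M_s-M_t\|\big).$$
The first norm vanishes if step $s$ is full and is at most $2D$ otherwise. For fixed $k$, the second norm sums over $t$ to at most $k(\eta G\Lambda T+\rho N_{\rm cut})$, by (6). Lemma 3 and $\rho\le1\le D\tau$ therefore yield
$$J_T-\sum_{t=0}^Tf_t(M_t)\le G\Lambda\big(5D\tau N_{\rm cut}+\eta G\Lambda T\big).\tag9$$

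Adding (7), (8) and (9) bounds the regret against $K$ by
$$\frac{2D^2}\eta+2\eta G^2\Lambda^2T+\Big(5G\Lambda D\tau-\frac{\rho^2}{2\eta}\Big)N_{\rm cut}+2G .$$
The coefficient of $N_{\rm cut}$ is nonpositive by the choice of $\eta$. Substituting $\eta$ and using $\tau\le3D/\rho$ gives the stated bound.

For the running time, both choices of $\nu$ satisfy $\delta\ge(1-(\nu_*)_+)/(8\beta d)$. So $H$, $\tau$, $1/\rho$ and the number of tests per step are all $\mathrm{poly}$. Each tested zonotope has at most $n\tau$ generators, and the affine map $M\mapsto z_t^M$ is updated recursively from the dynamics. Lemma 1 now gives (a) and (b). For (b) we use $1-\nu\ge(1-\nu_*)/2$ and $d\nu^2\le2d\nu_*^2+\frac1{2d}$. The last term adds $\mathcal O(1)$ to the exponent if $\nu_*\le\frac12$, and is dominated by the first term otherwise. ∎

### E. Proof of Theorem 3(a)

Let $k=n-1$ and write $x=(y,s)\in\mathbb R^k\times\mathbb R$. For a number $\ell\ge1$, consider
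$$x_{t+1}=u_te_n+w_t,\qquad\bar w=1,\qquad K_0=0,\qquad\mathcal U=[-\alpha\ell,\alpha\ell].$$
Let $K_1$ be the policy $u=\ell y_1$. Both $K_0$ and $K_1$ are $(2\ell,\frac12)$-strongly stable, with $Q=\mathrm{diag}(1,\dots,1,2\ell)$. Their states remain, respectively, in
$$R_0=[-1,1]^n,\qquad R_1=[-1,1]^k\times[-\ell-1,\ell+1].$$
At every step the cost is $\ell+1-u$ for $u\le\ell$, and $\frac14(\ell+2-u)_+^2$ for $u\ge\ell$. Put $\bar u=\lambda\ell-1$ and $C=4\ell+8$. Let $p_t$ be the probability that $u_t>\bar u$ when every disturbance equals $e_1$.

**Lemma 4.** Let $T\ge C$.

(a) If $K_1\in\mathcal K_\alpha$ and $\mathbb E\,\mathrm{Reg}_T\le T/4$, then $p_t>2/C$ for some $t<T$.

(b) Suppose some $w^*\in\mathcal W$ satisfies $ue_n+w^*\notin\mathcal X$ for all $u>\bar u$. Then a safe algorithm has $p_t\le1/C$ for all $t<T$.

*Proof.* (a) Under $w\equiv e_1$, the benchmark cost is at most $\ell+1+T((1-\lambda)\ell+1)$. Costs are nonnegative, and an input $u\le\bar u$ costs at least $(1-\lambda)\ell+2$. If $p_t\le2/C$ for all $t<T$, the expected regret is at least
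$$T-\tfrac2C(\ell+2)T-\ell-1=T/2-\ell-1>T/4.$$

(b) Replace $w_t$ by $w^*$. This leaves the law of $u_t$ unchanged and causes a violation whenever $u_t>\bar u$. So $p_t\le1/T$. ∎

Now set $b=\lambda\nu_*/4$, and choose $\ell$ so that $b\bar u=(\beta-1)(1+b)$. Then $\ell=\mathcal O(\beta/(\lambda^2\nu_*))$, and (1) gives
$$\frac{\beta(1+b)}\alpha-b(\ell+1)=(1+b)\nu_*-\frac b\lambda-b\ge\frac{\nu_*}2.\tag{10}$$
For a convex, positively homogeneous function $\phi$ with $\phi^*:=\max_{[-1,1]^k}\phi\le1$, define
$$\mathcal X_\phi=\{(y,s):\phi(y)+bs\le\beta(1+b)\}.$$
This set has three properties.

1. It contains $\beta R_0$, so $K_0$ is $\beta$-safe.
2. If $\phi^*\le\nu_*/2$, it contains $\alpha R_1$ by (10), so $K_1$ is $\alpha$-safe.
3. If $\phi(y^*)=1$ for some $y^*\in[-1,1]^k$, then $w^*=(y^*,1)$ satisfies the hypothesis of Lemma 4(b).

We use the standard device of hiding a random half-space from the oracle. For $\theta\in\{\pm1\}^k$, let $\phi_\theta(y)=\langle\theta,y\rangle/k$, and put
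$$\mathcal X^0=\mathrm{conv}(\beta R_0\cup\alpha R_1),\qquad\mathcal X^\theta=\mathcal X^0\cap\mathcal X_{\phi_\theta}.$$
All these instances satisfy Assumption 2 with $\epsilon_*=1$. Let the oracle for $\mathcal X^\theta$ answer as the oracle for $\mathcal X^0$ does, except at points of $(\mathcal X^0\setminus\mathcal X^\theta)\times\mathcal U$.

Fix $x\in\mathcal X^0$. Write it as a convex combination of a point of $\beta R_0$ and a point $\alpha(y',s')$ with $(y',s')\in R_1$. If $x\notin\mathcal X^\theta$, then $\alpha(y',s')\notin\mathcal X_{\phi_\theta}$, and (10) forces $\phi_\theta(y')>\nu_*/2$. For uniform $\theta$, Hoeffding's inequality bounds the probability of this event by $e^{-k\nu_*^2/8}$.

Suppose the algorithm makes at most $q$ calls. With shared randomness, its runs on $\mathcal X^0$ and $\mathcal X^\theta$ coincide except with probability $qe^{-k\nu_*^2/8}$. Apply Lemma 4(a) to $\mathcal X^0$ and Lemma 4(b) to every $\mathcal X^\theta$. This gives
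$$2/C<1/C+qe^{-k\nu_*^2/8},$$
which is the claim. ∎

## VI. Conclusion

Under general convex constraints, the safety margin of a known baseline determines exactly how much an efficient controller can learn. When $\lambda/\alpha+1/\beta\le1$, safety and $\tilde{\mathcal O}(\sqrt T)$ regret are attainable in deterministic polynomial time, although certifying algorithms need exponential time. Beyond this threshold, every algorithm needs exponential time.

The threshold is a worst-case statement over convex sets. It remains open to locate it for special families such as ellipsoids, and to find the exact exponent as $\nu_*\to1$.

## Appendix

### A. Supporting Lemmas

**Proof of Proposition 1.** Let $A_0=A-BK_0$ and $F_0=\begin{bmatrix}I\\-K_0\end{bmatrix}$. Then $\Psi_k(0)=F_0A_0^{k-1}$ and
$$\Delta_k(M)=F_0\sum_{i=1}^{\min\{H,k-1\}}A_0^{k-i-1}BM^{[i]}+\mathbb 1_{k\le H}\begin{bmatrix}0\\M^{[k]}\end{bmatrix}.$$
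We have $\|F_0A_0^j\|_2\le2\kappa^3(1-\gamma)^j$ and $\|w\|\le\sqrt n\,\bar w$. So the two bounds in (a) hold with
$$a_k=3\sqrt n\,\bar w\kappa^3\kappa_B\gamma^{-1}(1-\gamma)^{(k-H-1)_+}.$$
Also $\sum_kk(1-\gamma)^{(k-H-1)_+}\le H^2+H/\gamma+1/\gamma^2$, which gives $\sum_kka_k\le\Lambda$.

For (b), take $M(K)^{[i]}=(K_0-K)(A-BK)^{i-1}$. Its $i$th block has Frobenius norm at most $2\sqrt m\,\kappa^3(1-\gamma)^{i-1}$, so $M(K)\in\mathcal M$. As computed in [1, Lemma 7], the responses of $K$ and $M(K)$ agree for $k\le H$, and $\Psi_k(M(K))=F_0A_0^{k-H-1}(A-BK)^H$ for $k>H$. For $k>H$, both responses have spectral norm at most $2\kappa^5(1-\gamma)^{k-1}$. Summing over $k>H$ gives $e_H$. ∎

The next lemma is a form of the Lewis weight iteration of Cohen and Peng [16].

**Lemma 5.** Given $v_1,\dots,v_N\in\mathbb R^d$, one can compute in polynomial time a matrix $E\in\mathbb R^{d\times d}$, weights $\psi_i>0$ and vectors $q_i$ with $\|q_i\|\le1$ such that
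$$\sum_iv_iq_i^\top=E,\qquad Eq_i=v_i/\psi_i,\qquad\sum_i|\langle\theta,v_i\rangle|\le\sqrt{2d}\,\|E^\top\theta\|\quad\text{for all }\theta .$$

*Proof.* For $\psi\in\mathbb R^N_{>0}$, let $\Sigma(\psi)=\sum_iv_iv_i^\top/\psi_i$ and $F_i(\psi)=(v_i^\top\Sigma(\psi)^\dagger v_i)^{1/2}$, where $\dagger$ denotes the pseudoinverse. Taking a trace gives $\sum_iF_i(\psi)^2/\psi_i\le d$.

Let $\hat F_i=\max\{F_i,\frac1{4N}\}$. The map $\hat F$ is monotone, and it satisfies $\hat F(\mathbf 1)\le\mathbf 1$ and $\hat F(t\psi)\le\sqrt t\,\hat F(\psi)$ for $t\ge1$. Starting from $\psi^0=\mathbf 1$, the iterates $\psi^{l+1}=\hat F(\psi^l)$ therefore satisfy, by induction,
$$\psi^{l+1}\le\psi^l\le(4N)^{2^{-l}}\psi^{l+1}.$$
Stop when $(4N)^{2^{-l}}\le1.2$, and put $\psi=\psi^l$. Then $F(\psi)\le\psi$. Moreover, each $i$ has either $\psi_i\le1.44F_i(\psi)^2/\psi_i$ or $\psi_i\le0.3/N$. So $\sum_i\psi_i\le2d$.

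Factor $\Sigma(\psi)=EE^\top$ and put $q_i=E^\dagger v_i/\psi_i$. Then $\|q_i\|=F_i(\psi)/\psi_i\le1$, and the two identities follow because each $v_i$ lies in the range of $E$. Finally, Cauchy–Schwarz gives $\sum_i|\langle\theta,v_i\rangle|\le(\sum_i\psi_i)^{1/2}\|E^\top\theta\|$. ∎

**Proof of Lemma 1.** (a) List the $2d$ points $\pm Ee_j=\pm\sum_i(q_i)_jv_i\in\mathcal V$. One of them satisfies
$$\langle\theta,\xi\rangle\ge\|E^\top\theta\|/\sqrt d\ge h(\theta)/(2d).$$

(b) It suffices to sample one point $\xi\in\mathcal V$ such that, for each $\theta$,
$$\mathbb P\big(\langle\theta,\xi\rangle\ge\nu h(\theta)\big)\ge\frac{\nu^2}4\exp\Big(-\frac{512\,d\nu^2}{(1-\nu)^4}\Big).\tag{11}$$
Independent repetition then gives the lemma. Set
$$b=\frac{2\nu}{1+\nu},\qquad L=\Big\lceil\frac{32d}{(1-b)^4}\Big\rceil,\qquad s=\frac{1-b}{2\sqrt L},\qquad\mu=\frac{4b\sqrt{2d}}{(1-b)^2\sqrt L}\le1 .$$

*The sampler.* Start from $\sigma=0$ and repeat the following $L$ times. Apply Lemma 5 to the vectors $(1-|\sigma_i|)v_i$, draw $g$ uniformly from $\{\pm1\}^d$, and update
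$$\sigma_i\leftarrow\sigma_i+s(1-|\sigma_i|)\langle q_i,g\rangle .$$
Since $s\sqrt d\le1$, the vector $\sigma$ stays in $[-1,1]^N$. Output $\xi=\sum_i\sigma_iv_i$. Each round adds $sEg$ to this sum.

*A tilted law.* The case $h(\theta)=0$ is trivial, so normalize $h(\theta)=1$. Write $\theta_i=\langle\theta,v_i\rangle$, and let $Y_l$ be the value of $\sum_i\theta_i\sigma_i$ after $l$ rounds. In each round let $e=E^\top\theta/\|E^\top\theta\|$, with $e=0$ if $E^\top\theta=0$. Let $\mathbb Q$ be the law under which, given the past, the signs $g_j$ are independent with means $\mu e_j$.

The likelihood ratio of one round is $\prod_j(1+\mu e_jg_j)$. Its conditional second moment under $\mathbb P$ is $\prod_j(1+\mu^2e_j^2)\le\exp(\mu^2)$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\ge\mathbb Q(\mathcal E)^2\exp(-\mu^2L).\tag{12}$$

*Drift under $\mathbb Q$.* The vector $Eq_i$ is a nonnegative multiple of $v_i$, so $\theta_i\langle q_i,e\rangle\ge0$. Each $\theta_i\sigma_i$ is therefore the sum of a nonnegative drift and a martingale of variance at most $\theta_i^2s^2L$. Hence
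$$\mathbb E_{\mathbb Q}|\theta_i\sigma_i|\le\mathbb E_{\mathbb Q}[\theta_i\sigma_i]+|\theta_i|s\sqrt L .$$
By Lemma 5, the conditional drift of $Y_l$ in one round is
$$s\mu\|E^\top\theta\|\ge\chi\sum_i|\theta_i|(1-|\sigma_i|),\qquad\chi:=\frac{s\mu}{\sqrt{2d}}\le1 .$$
Writing $y_l=\mathbb E_{\mathbb Q}Y_l$, we obtain $y_{l+1}\ge y_l+\chi(1-s\sqrt L-y_l)$. Since $1-s\sqrt L=\frac{1+b}2$ and $\chi L=\frac{2b}{1-b}$,
$$y_L\ge\frac{1+b}2\big(1-(1-\chi)^L\big)\ge\frac{1+b}2\cdot\frac{\chi L}{1+\chi L}=b .$$
As $Y_L\le1$, it follows that $\mathbb Q(Y_L\ge\nu)\ge\frac{b-\nu}{1-\nu}\ge\frac\nu2$. Finally,
$$\mu^2L=\frac{32db^2}{(1-b)^4}\le\frac{512\,d\nu^2}{(1-\nu)^4},$$
so (12) gives (11). ∎

### B. Proof of Theorem 1

*All passes are sound with high probability.* Suppose (4) is false for some test. By separation, there is $\theta$ with
$$\langle\theta,p_{t,j}(M)\rangle+\nu h(\theta)>\sup_{z\in r\mathcal Z}\langle\theta,z\rangle ,$$
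where $h$ is the support function of $\mathcal V_j(M)$. This $\theta$ is fixed before the test draws its points. By Lemma 1, the test passes with conditional probability at most $\zeta$. A union bound shows that all passes are sound with probability at least $1-1/T$, and always if $\nu\le\frac1{2d}$. We work on this event.

Test $\tau$ shows that every $M_t$ lies in the convex set $\{M:\nu\mathcal V_\tau(M)\subseteq r\mathcal Z\}$. Every $\bar M_t$ is a convex combination of such iterates, so
$$\nu\mathcal V_\tau(\bar M_t)\subseteq r\mathcal Z.\tag{13}$$
This remains true if learning stops at a positive time. If it stops at time $0$, the algorithm is the baseline and is safe.

*The learned part of (3).* Fix $t$. Let $t'$ be the last full step in $(t-\tau,t]$, and let $t'=t$ if there is none. We claim that
$$\hat y_t:=\sum_{k=1}^\tau\Psi_k(\bar M_{t'})\tilde w_{t-k}\in r\mathcal Z .$$
If there is no full step in this window, then $\tilde w_{t-k}\in\nu\mathcal W$ for all $k\le\tau$, and (13) applies. Otherwise put $j=t-t'$, and note that $\bar M_{t'}=M_{t'}$. The steps after $t'$ are reduced, so the terms with $k\le j$ sum to a point of $\nu\mathcal V_j(M_{t'})$. Since $\mu_{t'}=1$, the other terms sum to $p_{t',j}(M_{t'})$. The claim then follows from (4).

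Now compare $\hat y_t$ with $y_t:=\sum_{k=1}^t\Psi_k(\bar M_{t-k+1})\tilde w_{t-k}$. The parameter $\bar M$ moves by at most $\rho/\tau$ per step, so the terms with $k\le\tau$ differ by at most $\Lambda\rho$ in total. There are no terms with $k>\tau$ if $\tau=T$. Otherwise their norms sum to at most
$$\sum_{k>\tau}(1+D)a_k\le2D\Lambda/\tau\le\Lambda\rho.$$
Thus $\|y_t-\hat y_t\|\le2\delta\epsilon_*$, and $y_t\in(r+2\delta)\mathcal Z=(1/\alpha+4\delta)\mathcal Z$.

*The baseline part of (3).* The first sum in (3) is the response of $K_0$ to disturbances in $(1-\lambda\nu)\mathcal W$. It therefore lies in $\frac{1-\lambda\nu}\beta\mathcal Z$. Using the definition of $\delta$ and then (1),
$$z_t\in\Big(\frac{1-\lambda\nu}\beta+\frac\lambda\alpha+4\lambda\delta\Big)\mathcal Z=\Big(\frac1\beta+\frac\lambda\alpha-\frac{\lambda\nu_*}\beta\Big)\mathcal Z=\mathcal Z.\qquad∎$$

### C. Proof of Theorem 3(b)

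We use the hardness of Label Cover [17], [18]. An instance is a bipartite multigraph with edge set $\mathcal E$ and a map $\pi_e:[R]\to[R]$ for each edge $e=(i,j)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $i$ to the label of $j$. For every $\varepsilon>0$ there is a constant $R$ for which it is NP-hard to distinguish two cases: all edges can be satisfied, or at most an $\varepsilon$ fraction can. Take $\varepsilon=\nu_*^2/4$.

Let $\mathcal P$ be the polytope of families $(f_i)$, one vector $f_i\in\mathbb R^R_{\ge0}$ per vertex, such that
$$\sum_af_i(a)\le1\ \text{ for all }i,\qquad f_j(\pi_e(a))\ge f_i(a)\ \text{ for all }e=(i,j)\text{ and }a\in[R].$$
Index the coordinates of $y$ by pairs $(e,\chi)\in\mathcal E\times\{\pm1\}^R$, so that $k=2^R|\mathcal E|$. Define
$$\phi(y)=\max_{f\in\mathcal P}\frac1k\sum_{e=(i,j)}\sum_\chi y_{e,\chi}\langle\chi,f_i\rangle.$$
Then
$$\phi^*=\max_{f\in\mathcal P}\mathbb E_{e,\chi}|\langle\chi,f_i\rangle|\le1 .$$
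If all edges can be satisfied, the indicator vectors of the labels give $\phi^*=1$.

Conversely, take any $f\in\mathcal P$. Label the vertices independently, giving vertex $i$ the label $a$ with probability at least $f_i(a)$. Edge $(i,j)$ is satisfied with probability at least
$$\sum_af_i(a)f_j(\pi_e(a))\ge\|f_i\|^2=\mathbb E_\chi\langle\chi,f_i\rangle^2.$$
In the second case of Label Cover, Cauchy–Schwarz therefore gives $\phi^*\le\sqrt\varepsilon=\nu_*/2$.

By linear programming duality, $\mathcal X_\phi$ has a polynomial-size description by linear inequalities with auxiliary variables. Run the supposed algorithm on the system of Section V-E with $\mathcal X=\mathcal X_\phi$ and $w\equiv e_1$. Choose a polynomial $T\ge C$ for which its regret bound is at most $T/4$. By Lemma 4 and properties 1–3 of $\mathcal X_\phi$, the first case gives $\max_{t<T}p_t\le1/C$, and the second gives $\max_{t<T}p_t>2/C$. Polynomially many simulations distinguish the two, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

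For $\alpha=\lambda=1$, we reduce from Max-Cut. Take a graph on $k$ vertices with edge set $\mathcal E$ and an integer $0\le c\le|\mathcal E|$. Put $\Gamma=\beta^2(|\mathcal E|+2)$, $\ell=\Gamma-c-1$, and
$$\mathcal X=\Big\{(y,s):\tfrac14\sum_{ij\in\mathcal E}(y_i-y_j)^2+s\le\Gamma\Big\}.$$
The maximum of the quadratic term over $[-1,1]^k$ is the size of a maximum cut, and $K_0$ is $\beta$-safe. If the maximum cut is at most $c$, then $K_1$ is $1$-safe. If it is at least $c+1$, the hypothesis of Lemma 4(b) holds with $\bar u=\ell-1$. Since $\ell$ and $C$ are polynomial in the size of the graph, the same simulation decides which case holds. ∎

### D. Proof of Theorem 4

Throughout, $q$ bounds the number of oracle calls.

**Part (a).** Take $m=n$, $A=B=K_0=0$, $\bar w=1$, $\mathcal X=\mathbb R^n$, and the cost $\|u-x\|_1/n$. For $\theta\in\{\pm1\}^n$, let
$$\mathcal U^0=[-\alpha,\alpha]^n,\qquad\mathcal U^\theta=\{u\in\mathcal U^0:\langle\theta,u\rangle\le\lambda n/4\}.$$
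Assumption 2 holds for all these sets with $\epsilon_*=\lambda/4$. Their oracles are chosen to agree except when $u\in\mathcal U^0\setminus\mathcal U^\theta$.

Run the algorithm on $\mathcal U^0$ with independent uniform disturbances in $\{\pm1\}^n$, so that $x_t=w_{t-1}$. The baseline has total cost $T$. The policy $u=x$ is $\alpha$-safe and has cost $0$. So at some time $t\ge1$ the algorithm's expected cost is at most $1-\lambda/2$. The cost is nonnegative and at least $1-\langle w_{t-1},u_t\rangle/n$. Markov's inequality then gives
$$\mathbb P\big(\langle w_{t-1},u_t\rangle>\lambda n/4\big)\ge\lambda/4 .$$
On this event, the fixed DAC $M_t$ is unsafe for $\mathcal U^\theta$ with $\theta=w_{t-1}$.

The queries that determine $M_t$ on $\mathcal U^0$ are independent of this $\theta$. By Hoeffding's inequality, the algorithm computes the same $M_t$ on $\mathcal U^\theta$ except with probability $q\exp(-\lambda^2n/(32\alpha^2))$. Therefore
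$$\lambda/4\le1/T+q\exp\big(-\lambda^2n/(32\alpha^2)\big),$$
and $T\ge8/\lambda$ gives the claim. ∎

**Part (b).** We embed an online assignment game, in the spirit of the load-balancing lower bound of [19]. Let $h=\lceil32\beta\rceil$, $R=4\beta h$ and $\bar w=1$, and leave the inputs unconstrained.

*The system.* All blocks below lie in $\mathbb R^k$. For each $j\le h$ there is an input block $u^j$ and a sensor block $p^j$, whose next value is just its disturbance. There are also two delay lines of $h-j+1$ blocks each. Line $0$ is fed by $u^j$ and line $1$ by $Rp^j-u^j$. Their last blocks are denoted $y^{j,0}$ and $y^{j,1}$. Every state coordinate receives a disturbance, and $n=kh(h+2)$.

*The constraints.* Draw keys $\theta_j\in\{\pm1\}^k$ and bits $b_j\in\{0,1\}$ independently and uniformly. Put $\phi_j(y)=\big(\frac{\langle\theta_j,y\rangle}{kR}-\frac14\big)_+$. The convex set $\mathcal X$ is defined by $\|x\|_\infty\le2\beta R$ and
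$$\sum_{i<j}\phi_i(y^{i,b_i})+\phi_j(y^{j,a})\le\beta\qquad(j\le h,\ a\in\{0,1\}).\tag{14}$$
It contains $[-1,1]^n$. The oracle checks the box first, then (14) in lexicographic order of $(j,a)$, and separates using the first violated constraint.

*The promise holds.* The linear policy $u^j=b_jRp^j$ feeds nothing into line $b_j$. Under disturbances in $\beta\mathcal W$, it gives $\|y^{j,b_j}\|_\infty\le\beta h=R/4$ and $\|y^{j,1-b_j}\|_\infty\le\beta R+R/4$. So $\phi_j(y^{j,b_j})=0$ and $\phi_j(y^{j,1-b_j})\le\beta$, and the policy is $\beta$-safe. Scaling the $i$th block of each line by $(2R)^i$ shows that it is $((2R)^h,\frac12)$-strongly stable.

*The adversary.* At time $j-1$, inject $\theta_j$ into the sensor $p^j$. Set all other disturbances to zero. At time $h+1$, the blocks $y^{j,0}$ and $y^{j,1}$ are determined by the input chosen at time $j$, and they sum to $R\theta_j$. Hence $\max_a\phi_j(y^{j,a})\ge\frac14$.

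Consider a truncated oracle that, at time $t\le h$, checks only the box and the constraints with $j\le t$. Its answers depend only on $\theta_1,\dots,\theta_t$ and $b_1,\dots,b_{t-1}$. With this oracle, $b_j$ is independent of everything the algorithm has seen and done through time $j$. So the number of indices with $\phi_j(y^{j,b_j})\ge\frac14$ stochastically dominates $\mathrm{Bin}(h,\frac12)$. By Hoeffding's inequality it exceeds $h/8\ge4\beta$ with probability at least $0.99$. Constraint $(h,b_h)$ is then violated at time $h+1$.

It remains to compare the two oracles. If a query at time $t$ has $\phi_j(y^{j,a})=0$ for all $j>t$ and both values of $a$, then every omitted constraint is implied by a checked one or is trivially true. So the oracles can differ only on a query in the box with some $\phi_j(y^{j,a})>0$, $j>t$. In the truncated run these keys are independent of the query, so this has probability at most $2h\exp(-k/(128\beta^2))$.

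The true run therefore violates the constraints with probability at least $0.99-2hq\exp(-k/(128\beta^2))$. Safety forces $q=e^{\Omega(k)}=e^{\Omega(n)}$. ∎
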